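# EXTREMAL DISTRIBUTIONS FOR TAILS OF I.I.D. SUMS: A COUNTABLE REDUCTION FOR THREE SUMMANDS AND EXAMPLES WITH INFINITELY MANY ATOMS

Claude

*Autonomous unpublished manuscript*

A tail probability of the sum of $n$ independent and identically distributed random variables in a compact interval is to be maximized under finitely many moment conditions. For every $n\ge4$ we construct such a problem, prescribing only power moments (a large number of them), whose unique solution has infinitely many atoms. For $n=3$ and arbitrary continuous moment functions, some solution has countable support with at most one accumulation point. An example with one continuous moment function shows that this accumulation point may be needed.

*AMS subject classifications.* Primary 60E15; Secondary 44A60, 49K27.

*Key words and phrases.* Chebyshev-type inequalities, extremal distributions, Lagrange multipliers, moment problems.

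## 1. Introduction

This article asks whether sharp tail bounds for i.i.d. sums are attained by distributions with finitely many atoms.

Let $A$ be a compact interval and let $g_1,\dots,g_k$ be continuous on $A$, with $k\geq 1$. Put $S_n=X_1+\dots+X_n$, where the $X_i$ are independent with common distribution $\mu$ on $A$. The problem is to

$$\text{maximize } P_\mu(S_n\ge0)\quad\text{with }\int g_1\,d\mu,\ \dots,\ \int g_k\,d\mu\ \text{ prescribed.}\tag{1}$$

Other thresholds reduce to $0$ by translation. If the constraints can be met, a solution exists by weak compactness and upper semicontinuity.

When the summands may have different distributions, $k+1$ atoms for each suffice, by Hoeffding (1955). With a common distribution there is no such reduction for general expectations: Plackett's (1947) problem of maximizing $E|X_1-X_2|$ at given variance is solved by uniform distributions. For tail probabilities, however, Hoeffding and Shrikhande (1955) proved that $2k+2$ atoms suffice if $n=2$. Their theorem leaves $n\ge3$ open.

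Mattner (1993) gave a multiplier rule for nonlinear problems of this kind, and pointed to the unknown support as a difficulty in using it. Meester (2008) applied the rule to (1) with only the mean prescribed. He solved the case $n=2$ and conjectured a bound of three atoms for all $n$. For three nonnegative summands with given mean, two atoms suffice, by Łuczak, Mieczkowska and Šileikis (2017).

Our main result is that a finitely supported solution need not exist, even if only power moments are prescribed.

**THEOREM 1** *For every $n\ge4$ there are an integer $k$ and a distribution $\mu^*$ on $[-1,1]$ with infinitely many atoms such that*

$$P_\mu(S_n\ge0)<P_{\mu^*}(S_n\ge0)$$

*for every other distribution $\mu$ on $[-1,1]$ with the same moments of orders $1,\dots,k$.*

Section 2 shows that for $n=3$ a countable form of the Hoeffding–Shrikhande theorem holds. Section 3 shows that it cannot be made finite in general, and proves Theorem 1. The number $k$ in Theorem 1 is not explicit, so nothing is claimed about mean and variance alone. We also leave open whether finitely many atoms suffice for power moments when $n=3$.

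The idea behind Theorem 1 comes from the multiplier rule, which asks that

$$nP(S_{n-1}<-x)+g(x)$$

be minimal on the support, for some polynomial $g$. Where $g$ increases, an isolated atom has to be held in place by a jump of the first term. We let the distribution produce these jumps itself, from pairs of much heavier atoms whose positions nearly cancel. Since the rule gives only a necessary condition, we then prove a global inequality.

Separated scales were also used by Bellec and Fritz (2024). They showed that no finitely supported distribution on $[0,\infty)$ maximizes $P(X_1+X_2+X_3<2X_4)$. Their argument gains probability by breaking ties, whereas in (1) ties already count as successes.

Our constructions start from the following distribution.

**EXAM PLE 1** Let $\rho>0$ be small, and put $\eta=\rho^{3/4}$ and $\theta=\eta^2$. For $a,b>0$ with $1.4\le a/b\le1.5$, call

$$\{0\}\cup\{a\rho^i,\,-b\rho^i:\ i\ge0\}$$

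a *ladder*. The points $a\rho^i$ and $-b\rho^i$ form its *level* $i$. The *standard distribution* gives them the masses $(1-\eta-\theta)\theta^i$ and $\eta\theta^i$, respectively. We will see that it is the unique solution of a problem (1) with $n=3$ and $k=1$.

## 2. A General Reduction for Three Summands

**THEOREM 2** *If $n=3$ and the constraints can be met, then (1) has a solution with at most $(400k)^k$ support points in each set $\{r<|x|<2r\}$, $r>0$. In particular, its support is countable and can accumulate only at $0$.*

**PROOF.** Round a solution upwards to a finite grid in $A$ containing the right endpoint. This does not decrease $P(S_3\ge0)$. Among the distributions on the grid with the resulting moments, choose a maximizer $\nu$ with as few atoms as possible. As the mesh tends to zero, every weak limit point of these $\nu$ solves (1). So it suffices to bound the number $m(r)$ of atoms of $\nu$ in $\{r\le|x|\le2r\}$.

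A *gap* is an interval $G=(x^-,x^+]$ between consecutive atoms. Put $e_G=\delta_{x^+}-\delta_{x^-}$. Call two gaps $G,G'$, possibly equal, *linked* if

$$(e_G\otimes e_{G'}\otimes\nu)(x+x'+y\ge0)\ne0.$$

In that case

$$-x-y\in G'\quad\text{for some endpoint $x$ of $G$ and some atom $y$,}\tag{2}$$

and in particular $-y\in G+G'$.

*Among any $k+1$ gaps there is a link.* This is the classical argument for removing an atom. Otherwise some nonzero combination $e$ of the corresponding $e_G$ annihilates $g_1,\dots,g_k$, and the cubic $t\mapsto P_{\nu+te}(S_3\ge0)$ has no quadratic term. Having a local maximum at $0$, it is constant. Increasing $t$ until an atom disappears contradicts the choice of $\nu$.

Now consider the $N$ gaps with both endpoints in $[r/2,r]$, and put $M=m(r)$. Only $M$ atoms $y$ can cause links among them. A line of slope $-1$ meets at most $2N$ of the boxes $G\times G'$, and at most one diagonal box. Hence at most $M$ gaps are linked to themselves, and there are at most $MN$ other links.

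By Turán's theorem, a graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$. If $N>2M$, this gives $k\ge N/(8M+2)$. Treating the negative axis in the same way, we get in every case

$$m(r/2)\le16k\,m(r)+6k.\tag{3}$$

Call a gap $G$ *empty* if it has positive distance from $0$ and $-2G$ contains no atom. An empty gap is not linked to itself. Let $a(r)$ count the atoms, and $b(r)$ the empty gaps, at distance at least $r$ from $0$. The sets $-2G$ are disjoint, so $a(r)-2-b(r)\le a(2r)$. Therefore

$$m(r)\le b(r)+4.\tag{4}$$

List the empty gaps as $G_1,G_2,\dots$, with distances $r_1\ge r_2\ge\cdots$ from $0$. Since $b(r_j)\le j+1$, (3) and (4) give

$$m(r)\le6j,\qquad m(r/2)\le102kj\qquad(r\ge r_j).$$

Suppose that a later gap $G'$ is linked to $G_j$, and take $x,y$ as in (2).

If $|x+y|\le|x|/2$, then $|x|/2\le|y|\le2|x|$. This leaves at most $216kj$ choices of $(x,y)$, each of which determines $G'$. Otherwise the closure of $G'$ meets $\{r_j/2\le|z|\le r_j\}$, which happens for at most $102kj+2$ gaps. Thus $G_j$ is linked to at most $320kj$ later gaps.

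Start with $G_1$, and repeatedly select the first later gap that is not linked to a selected one. Each step multiplies the sum of the selected indices by at most $323k$. We cannot select $k+1$ gaps, so there are fewer than $(323k)^k$ empty gaps. Now (4) finishes the proof. ∎

## 3. Examples

From here on we minimize the probability of a negative sum.

**EXAMPLE 1 (CONT.)** A finite measure $\nu$ on a ladder is determined by the coordinates

$$y_{2i}=\nu([-b\rho^i,a\rho^i]),\qquad y_{2i+1}=\nu\{-b\rho^i\}.$$

Consider a triple of points whose outermost level is $i$. Its sum is negative exactly if it does not contain $a\rho^i$, or if it consists of $a\rho^i,-b\rho^i,-b\rho^i$. The sum is then at most $-b\rho^i/2$. Adding up these cases gives

$$L(\nu):=\nu^{\otimes3}(x_1+x_2+x_3<0)=\sum_{j\ge1}\psi_j,\qquad
\psi_j=\begin{cases}3y_{j-1}y_j^2-2y_j^3,&j\text{ odd},\\ 3y_{j-1}y_j^2,&j\text{ even},\end{cases}\tag{5}$$

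where level $i$ contributes $\psi_{2i+1}+\psi_{2i+2}$. All $\psi_j$ are nonnegative.

For $x\le1.01a$, let $\hat x$ be the smallest point $z$ of the ladder with $x\le z+|z|/100$. Write $\hat\mu$ for the image of $\mu$ under this rounding.

**LEMMA 1** *Let $\rho$ be below a suitable absolute constant, and let $\nu^*$ be a distribution on the ladder with $\eta^j/2\le y_j^*\le2\eta^j$ for all $j$. Let $\mu$ be a finite measure on $(-\infty,1.01a]$, let $y_j$ be the coordinates of $\hat\mu$, and put $d_j=y_j-y_j^*$. Then, for every real $h$,*

$$\mu^{\otimes3}(x_1+x_2+x_3+h<0)\ \ge\ L(\nu^*)+L'(\nu^*)(\hat\mu-\nu^*)+c\sum_{j\ge0}\eta^jd_j^2-C(d_0^2+h^2).$$

*The constants $c,C>0$ depend only on lower bounds for $\rho$ and $b$.*

**PROOF.** Let $J_0\le\infty$ be twice the number of levels $i$ with $|h|\le b\rho^i/3$. The left-hand side is at least $\sum_{1\le j\le J_0}\psi_j$, and $\eta^{3J_0}\le Ch^2$.

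Let $J$ be the smaller of $J_0$ and the first index $j$ with $|d_j|>y_j^*/2$. If $J=0$ the assertion is immediate, because $0\le y_j\le y_0$. So let $J\ge1$, and put $E_j=\eta^{j-1}d_j^2$.

For $1\le j\le J$, the amount by which $\psi_j$ exceeds its first-order Taylor polynomial at $y^*$ is at least

$$(y_{j-1}-4y_j^*)d_j^2+6y_j^*d_{j-1}d_j\ \ge\ (\tfrac14-8\eta)E_j-12\eta^{3/2}\sqrt{E_{j-1}E_j}.$$

Here we used $y_j\le y_{j-1}$ for odd $j$. These amounts add up to at least $\frac15\sum_{j=1}^JE_j-d_0^2$, which settles the case $J=\infty$.

For finite $J$, every $y_j$ with $j\ge J$ is at most $\max(y_{J-1},y_J)\le Y:=3\eta^{J-1}+|d_J|$. By homogeneity, the Taylor polynomial of $\psi_j$ is at most $\nabla\psi_j(y^*)\cdot y$. So the Taylor polynomials with $j>J$ add up to at most $40\eta^{2J+1}Y$. Also $\sum_{j>J}\eta^jd_j^2\le2\eta^{J+1}Y^2$.

If $|d_J|>y_J^*/2$, these two bounds are at most $2080\eta E_J$ and $338E_J$. Otherwise $J=J_0$, and both are at most $Ch^2$. The assertion follows in either case. ∎

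Take $a=1$, $b=0.7$, $A=[-1,1]$, and let $\nu^*$ be standard. The function $U(x)=P_{\nu^*}(S_2<-x)$ is nonincreasing and is continuous at $0$.

Define $g_0=-3U$ on the ladder. Between consecutive atoms $z^-<z$, let $g_0$ be linear up to $z^-+|z^-|/100$ and equal to $g_0(z)$ from there on. Let it be constant to the left of $-b$. Finally let $g$ be $g_0$ plus the distance to the ladder.

Then $g$ is continuous, and $g(x)>g(\hat x)$ off the ladder. Since $L'(\nu^*)$ is integration of $3U$, Lemma 1 shows that $\nu^*$ is the only minimizer of $P_\mu(S_3<0)+\int g\,d\mu$. We have proved:

**THEOREM 3** *For $n=3$ and $A=[-1,1]$ there is a problem (1) with one continuous moment function whose unique solution has infinitely many atoms.*

**EXAMPLE 2** We now prove Theorem 1 by combining finitely many ladders.

Three large parameters are chosen in turn: an even integer $r$, a real number $\lambda$, and an integer $K\equiv r/2\pmod r$. The constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $r$. This remains so after $\lambda$ has been fixed as a function of $r$ in Step 4. Constants $C'$ may depend on the whole construction.

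*Step 1. The ladders.* Put $q=2^{r/2}$. For $0<\kappa<1$ let $\rho=\kappa^r$, $\epsilon=\kappa^K$ and $\beta=1+\epsilon\rho$. As $K\to\infty$,

$$\epsilon^{-1}\big[\beta^{2q}-(1+\epsilon)(1+\epsilon\beta^{2q})\big]\to2q\rho-2$$

locally uniformly in $\kappa$. So we can choose $\kappa=\kappa(K)\to2^{-1/2}$ such that the bracket vanishes. We always take $K$ so large that $\lambda\epsilon\le1$.

Define $\zeta_m=(-\beta)^m$ for $0\le m\le2q$, and $\zeta_{2q+1}=-(1+\epsilon\beta^{2q})$. Then $\zeta_m\to(-1)^m$, and

$$\zeta_m+\zeta_{m+1}=-\epsilon\rho\,\zeta_m\ \ (m<2q),\qquad \zeta_0+\zeta_{2q+1}=-\epsilon\zeta_{2q},\qquad \zeta_{2q}+\zeta_{2q+1}=-\epsilon\zeta_{2q+1}.\tag{6}$$

For $0\le m\le q$ and $0\le l<r$, take the ladder with $a=\zeta_{2m}\kappa^l$ and $b=-\zeta_{2m+1}\kappa^{l+1}$. We regard these ladders as disjoint labelled sets. A *side* of a ladder is the set of its positive points, or the set of its negative points.

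Let $\Gamma$ be a side of a ladder $\tau$. Multiplying the appropriate identity in (6) by powers of $\kappa$, we find ladders $\tau',\tau''$ such that all but finitely many $z\in\Gamma$ satisfy

$$z+z'+z''=0,\qquad 0<z'\in\tau',\quad 0>z''\in\tau'',\quad z'\asymp|z|/\epsilon.\tag{7}$$

The ratios $z'/z$ and $z''/z$ depend only on $\Gamma$. Call these $z$ *tied*. A point serves as $z'$ or $z''$ for at most two tied points.

Up to factors tending to $1$, the nonzero points of $\tau'$ have the form $\kappa^t,-\kappa^{t+1}$, and those of $\tau''$ have the form $\kappa^{t-1},-\kappa^t$. Here $t$ runs through one residue class modulo $r$. The exponents occurring in $\tau$ differ from all of these by at least $r/2-2$.

Hence, for large $r$ and $K$, every nonzero triple $(x,x',x'')\in\tau\times\tau'\times\tau''$ is of exactly one of two kinds:

(a) One coordinate $x_0$ dominates. The others have modulus below $0.9|x_0|$, and the sum has the sign of $x_0$ and modulus at least $|x_0|/3$.

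(b) $(x',x'')=(z',z'')$ for a tied $z\in\Gamma$, and $|x|<z'$. The sum is then $x-z$.

For measures on the three ladders, the product measure of the triples with negative sum is therefore

$$\sum_{x_0<0}\Pi(x_0)+\sum_{z\in\Gamma\text{ tied}}\nu_{\tau'}\{z'\}\,\nu_{\tau''}\{z''\}\,\nu_\tau((-z',z)).\tag{8}$$

Here $\Pi(x_0)$ is the mass of $x_0$ times the masses of $\{|x|<0.9|x_0|\}$ in the other two ladders.

*Step 2. One measure containing all ladders.* A *block* is one of the multisets $\{\tau,\tau,\tau\}$, or one of the sets $\{\tau,\tau',\tau''\}$ belonging to a side. The residues of the exponents show that different sides have different blocks.

Choose real numbers $c_0$ and $c_\tau$, linearly independent over $\mathbb Q$. For each block $T$ put

$$c_T=-(n-4)c_0-\sum_{\tau\in T}c_\tau.$$

Call all these numbers *centres*. A vanishing sum of $n$ centres that contains $j$ of the $c_T$ must contain $j(n-1)$ other centres. Thus $j=1$, and the sum consists of some $c_T$, the three $c_\tau$ of that block, and $n-4$ copies of $c_0$.

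After a dilation of the centres, all other sums of $n$ centres exceed $3n$ in modulus, and the centres are more than $6$ apart. Let $A$ be a symmetric compact interval containing their neighbourhoods of radius $2$.

We consider measures $\mu^*$ consisting of a distribution $\nu_\tau^*$ as in Lemma 1 on each translated ladder $c_\tau+\tau$, a unit mass at $c_0$, and a positive mass at each $c_T$. The total mass will be normalized at the end. Write $w_x=\mu^*\{x\}$. Near $c_\tau$ we always use the local coordinate, writing $z$ for $c_\tau+z$.

Put

$$\Phi(\mu)=\mu^{\otimes n}(x_1+\dots+x_n<0),\qquad U(x)=(\mu^*)^{\otimes(n-1)}(x_1+\dots+x_{n-1}<-x).$$

Then $\Phi(\mu^*)$ is a constant plus the sum of the expressions (5) and (8) over all blocks. Block $T$ has a weight $\omega_T$, equal to $w_{c_T}$ times a multinomial coefficient. So the weights may be chosen freely. We take $\omega_T=1$ for $T=\{\tau,\tau,\tau\}$.

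*Step 3. The multiplier conditions.* A tied $z$ with block $T$ belongs to the $n$-tuple $z,z',z'',c_T,c_0,\dots,c_0$, whose sum is zero. Let $N(x,z)$ count the occurrences of the atom $x$ in this tuple. For a function $g$ and numbers $\pi_z$ we require

$$nU+g=0\quad\text{on }\operatorname{supp}\mu^*,\tag{9}$$

$$w_xg'(x)=\sum_{z\text{ tied}}N(x,z)\,\pi_z\quad\text{for every atom }x.\tag{10}$$

Suppose that $g'(x)=O(\lambda x^2)$ at tied atoms. For tied $x$, (10) expresses $\pi_x$ as $w_xg'(x)$ minus at most two terms $\pi_z$ with $|z|\asymp\epsilon|x|$. By contraction, these equations have a unique solution with $\pi_x/|x|^{7/2}$ bounded. It depends continuously on the data and satisfies

$$\pi_x/w_x=g'(x)+O(\lambda\epsilon^{7/2}x^2).\tag{11}$$

We always use this solution. What remains of (10) is one condition at each of the finitely many untied atoms.

Now let all $\nu_\tau^*$ be standard. For a tied $z\in\Gamma\subset\tau$, let $z^-$ be the next lower atom. The difference $nU(z^-)-nU(z)$ is a sum over all occurrences of $\tau$ in blocks $T$. Each term is $\omega_T$ times the mass of the pairs from the two remaining ladders with sum in $[-z,-z^-)$.

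The pair $(z',z'')$ contributes

$$\alpha_z:=\omega_Tw_{z'}w_{z''}.$$

In every other contributing pair, the sum has at least a quarter of the larger modulus. Those pairs thus lie within $O(|z|)$ of zero and have mass $O(|z|^3)$.

All contributions are multiplied by $\rho^3$ when $z$ is replaced by $\rho z$. In particular, $a_\Gamma=\alpha_z/|z|^3$ depends only on $\Gamma$, and the weight of its block is $\asymp\epsilon^3a_\Gamma$. Hence the equations

$$nU(z^-)-nU(z)=\lambda\big(z^3-(z^-)^3\big)\qquad(z\text{ tied})$$

form a finite linear system for the $a_\Gamma$, whose matrix is the identity plus $O(\epsilon^3)$. For large $\lambda$ its solution is positive, and

$$\alpha_z=\lambda\big(z^3-(z^-)^3\big)+O(|z|^3),\qquad \omega_T=O(\lambda\epsilon^3)\ \text{ for the block of a side.}\tag{12}$$

Fix these weights, and call the resulting measure $\mu^0$. None of the pairs just considered can have sum zero, so $U$ is continuous at each $c_\tau$.

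The *cell* $I_z$ of a ladder point $z$ is the set of $x\in[-2,1.01a]$ with $\hat x=z$. Choose a smooth function $G$ on $A$ which equals $\lambda x^3-nU(c_\tau)$ on the cells of the tied atoms of each $\tau$. At the untied atoms, give it the values and slopes required by (9) and (10). Then $(\mu^0,G)$ satisfies both conditions.

*Step 4. A global inequality.* Give $c_T$ the cell $[c_T-1,c_T+1]$, and give $c_0$ all of $A$ not yet assigned. Rounding now sends every cell to its point.

Let $\mu$ be a measure on $A$ with the same total mass as $\mu^*$. Let $\mu_\tau$ be its restriction to the cells of $\tau$, and let $d_{\tau j}$ be the coordinates of $\hat\mu_\tau-\nu_\tau^*$. Put

$$m_z=\mu(I_z),\qquad \xi_z=\int_{I_z}(x-z)\,d\mu,\qquad v_z=\int_{I_z}(x-z)^2\,d\mu,$$

$$\Delta=\sum_\tau\Big(\sum_{j\ge0}\eta^jd_{\tau j}^2+\sum_{z\in\tau}|z|v_z\Big)+\sum_{z=c_0,\,c_T}\big((m_z-w_z)^2+v_z\big).$$

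Then $\Delta\le C'$, and $\Delta=0$ only for $\mu=\mu^*$. A term *has level $i$* if its $z$ has level $i$, or if $j\in\{2i,2i+1\}$. Fix $i_0$ such that all atoms of level greater than $i_0$ are tied. Let $\Delta_0$ consist of the last sum and the terms of level at most $i_0$.

**LEMMA 2** *For suitable $r,\lambda,K$ the following holds. Let $\sup_{\tau,j}|y^*_{\tau j}\eta^{-j}-1|$ and $\|g-G\|_{C^3}$ be sufficiently small. Suppose that $(g-G)'$ and $(g-G)''$ vanish at every $c_\tau$, and that (9) and (10) hold. Then*

$$\Phi(\mu)-\Phi(\mu^*)+\int g\,d(\mu-\mu^*)\ \ge\ c\Delta-C'\Delta_0\tag{13}$$

*for all $\mu$ as above, with constants independent of $\mu,\mu^*,g$.*

**PROOF.** We may assume that $\mu$ gives no mass to $I_{c_0}\setminus[c_0-1,c_0+1]$. Indeed, moving such mass to $c_0$ changes both sides by at most $C'\Delta_0$.

We first replace the jump at a tied atom $z$ by a smooth minorant. Put

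$$f_z(x)=|z|(x-z)^2-g(x)+g(z)+\big(g'(z)-\pi_z/w_z\big)(x-z).$$

On $I_z$, (11) gives $f_z(x)=\lambda(z^3-x^3)+O(z^2|x-z|)$, while $|z^3-x^3|\asymp z^2|x-z|$. Moreover $x^3-(z^-)^3\ge c|z|^3$ there, and (12) remains valid for $\mu^*$. So we can fix $\lambda=\lambda(r)$ so large that

$$f_z(x)\le\alpha_z1\{x<z\}\qquad(x\in I_z).$$

Let $\chi_z$ be a rescaled smooth cutoff with values in $[0,1]$, equal to $1$ for $|x-z|\le|z|/400$ and to $0$ for $|x-z|\ge|z|/200$. Define

$$\phi_z=\chi_zf_z/\alpha_z+(1-\chi_z)1\{x<z\}.$$

Then $\phi_z\le1\{x<z\}$ everywhere, $|\phi_z^{(j)}|\le C|z|^{-j}$ for $j\le2$, and

$$\phi_z(z)=0,\qquad \alpha_z\phi_z'(z)=-\pi_z/w_z,\qquad \alpha_z\phi_z\ge f_z\ \text{ on }I_z.\tag{14}$$

Define $\delta_i\ge0$ by letting $\theta^{3i}\delta_i^2$ be the sum of the terms of $\Delta$ whose level is within $3$ of $i$. Then $\sum_i\theta^{3i}\delta_i^2\le7\Delta$. For $j$ and $z$ of level within $2$ of $i$,

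$$|d_{\tau j}|+|m_z-w_z|+\rho^{-i}\int_{I_z}|x-z|\,d\mu\le C\theta^i\delta_i,\qquad v_z\le C\rho^{2i}\theta^i\delta_i^2.\tag{15}$$

For the integral, use the Cauchy–Schwarz inequality if $\delta_i\le1$, and the bound $C\rho^im_z$ otherwise.

Next fix the block $T=\{\tau,\tau',\tau''\}$ of a side, and consider

$$W_T(h)=(\mu_\tau\otimes\mu_{\tau'}\otimes\mu_{\tau''})(x+x'+x''+h<0).$$

We split this according to the kind of the rounded triple.

*Kind (a).* Let $x_0<0$ have level $i$. If $|h|\le|x_0|/4$, its contribution is at least $\Pi(x_0)$, evaluated at $\hat\mu$. For every $h$, the contribution is at least the first-order Taylor polynomial of $\Pi(x_0)$ at $\mu^*$, minus

$$C\theta^{3i}(\delta_i^2+h^2\rho^{-2i}).$$

For $\delta_i\le1$ and $|h|\le|x_0|/4$, this follows by expanding the product and using (15). Otherwise it follows because the Taylor polynomial is at most $C\theta^{3i}(1+\delta_i)$. These errors add up to at most $C(\Delta+h^2)$.

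*Kind (b).* Let $z$ have level $s$ and let $z'$ have level $t$, so that $\rho^{s-t}\asymp\epsilon$. The region in question is $D\times I_{z'}\times I_{z''}$, where $D=\{x:|\hat x|<z'\}$. With $\sigma=(x'-z')+(x''-z'')+h$, (7) gives

$$1\{x+x'+x''+h<0\}\ \ge\ \phi_z(x+\sigma)\ \ge\ \phi_z(x)+\phi_z'(x)\sigma-C\sigma^2/z^2.\tag{16}$$

Put $\Psi=\int_D\phi_z\,d\mu_\tau$ and $\Psi_1=\int\phi_z'\,d\mu_\tau$. The first two terms on the right of (16) integrate to

$$m_{z'}m_{z''}\Psi+\Psi_1\big(m_{z''}\xi_{z'}+m_{z'}\xi_{z''}+m_{z'}m_{z''}h\big).$$

Let stars denote values at $\mu^*$. The first-order Taylor polynomial of this expression at $\mu^*$ and $h=0$ is

$$\begin{aligned}&w_{z'}w_{z''}\Psi+\Psi^*\big[w_{z''}(m_{z'}-w_{z'})+w_{z'}(m_{z''}-w_{z''})\big]\\&\qquad-\frac{\pi_z}{\omega_T}\Big(\frac{\xi_{z'}}{w_{z'}}+\frac{\xi_{z''}}{w_{z''}}+h\Big).\end{aligned}\tag{17}$$

By (15),

$$|\Psi-\Psi^*|\le C\sum_{i=t}^s\theta^i\delta_i,\qquad |\Psi_1-\Psi_1^*|\le C\rho^{-s}\theta^s\delta_s,\qquad \mu_\tau(D)\le C\theta^t(1+\delta_t).$$

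Put $\Lambda=\rho^{-s}(\rho^t\delta_t+|h|)$, so that $\Lambda\ge\delta_t$. If $\delta_t\le1$, the Taylor remainder and the integral of the last term in (16) are together at most

$$C\Big(\theta^{3t}\Lambda^2+\theta^{2t}\Lambda\sum_{i=t}^s\theta^i\delta_i\Big)\tag{18}$$

in modulus. If $\delta_t>1$, then (17) itself is at most $C\theta^{3t}\Lambda^2$. In both cases, the contribution of $z$ is at least (17) minus (18).

To sum (18), put

$$X_z=\theta^{3t/2}\Lambda,\qquad Y_z=\sum_{i=t}^s\theta^{(s-i)/2}\,\theta^{3i/2}\delta_i.$$

Then $\sum X_z^2\le C\epsilon^{-2}(\Delta+h^2)$, and $\sum Y_z^2\le C\Delta$ by Young's convolution inequality. Expression (18) is at most $C(X_z^2+\epsilon^{-3/4}X_zY_z)$. So the errors of both kinds add up to at most $C\epsilon^{-2}(\Delta+h^2)$. After multiplication by $\omega_T$ they are at most $C\epsilon(\Delta+h^2)$, by (12).

*Adding the blocks.* By the choice of the centres,

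$$\Phi(\mu)=\Phi_0+\sum_T\int W_T(h)\,\gamma_T(dh).$$

Here $\Phi_0$ is a polynomial in the total masses near the centres. The measure $\gamma_T$ is a multinomial coefficient times the convolution, in local coordinates, of the part of $\mu$ near $c_T$ with $n-4$ copies of the part near $c_0$. Its total mass is also a polynomial in those masses, and differs from $\omega_T$ by at most $C'\sqrt{\Delta_0}$. Furthermore,

$$\int h^2\,d\gamma_T+\Big|\int h\,d\gamma_T-\omega_T\Big(\frac{\xi_{c_T}}{w_{c_T}}+(n-4)\frac{\xi_{c_0}}{w_{c_0}}\Big)\Big|\le C'\Delta_0.$$

Insert the bounds just obtained, and use Lemma 1 for the blocks $\{\tau,\tau,\tau\}$. In each bound, the nonconstant terms not involving $h$ total at most $C'\sqrt\Delta$ in modulus. Giving them the weight $\omega_T$ therefore costs at most $C'\sqrt{\Delta\Delta_0}$.

We have $\Psi=\hat\mu_\tau((-z',z))+\int_{I_z}\phi_z\,d\mu$. So the terms linear in the masses are precisely the derivatives of the exact formulas (5) and (8), of their weights, and of $\Phi_0$. Together they equal $n\int U\,d(\hat\mu-\mu^*)$. Using (14), we arrive at

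$$\begin{aligned}\Phi(\mu)-\Phi(\mu^*)\ \ge\ &n\int U\,d(\hat\mu-\mu^*)-\sum_{z\text{ tied}}\pi_z\sum_xN(x,z)\frac{\xi_x}{w_x}\\
&+\sum_{z\text{ tied}}\int_{I_z}\Big(f_z(x)+\frac{\pi_z}{w_z}(x-z)\Big)d\mu\\
&+c\sum_{\tau,j}\eta^jd_{\tau j}^2-C\epsilon\Delta-C'\sqrt{\Delta\Delta_0}.\end{aligned}$$

All series converge absolutely by (15).

Now add $\int g\,d(\mu-\mu^*)$, expanding $g$ to first order at the atom of each cell. The terms of order zero and one cancel the first line, by (9) and (10). On a tied cell, the remainder combines with the second line to give exactly $|z|v_z$. On the other cells, the remainders total at most $C'\Delta_0$ in modulus.

The result is at least $(c-C\epsilon)\Delta-C'\sqrt{\Delta\Delta_0}$. For large $K$ this implies (13). ∎

*Step 5. Making the multiplier a polynomial.* Choose a smooth $H\ge0$ that vanishes on $\operatorname{supp}\mu^0$ and near every $c_\tau$. Make it so large on the finitely many cells involved in $\Delta_0$ that $\int H\,d\mu$ dominates all terms containing some $v_z$ in the error $C'\Delta_0$ of (13).

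We will find $(\mu^*,g)$ as in Lemma 2 such that $g+H$ is a polynomial. This requires a small change of infinitely many masses.

Write $y_{\tau j}=\eta^j(1+x_{\tau j})$ for $j\ge1$. Let $\mathbf x_i$ be the vector of all $x_{\tau j}$ with $j\in\{2i+1,2i+2\}$. The derivatives of $\Phi(\mu^*)+\int g\,d\mu^*$ with respect to $y_{\tau,2i+1}$ and $y_{\tau,2i+2}$ are the values of $nU+g$ at $-b\rho^i$ and $a\rho^{i+1}$, minus its value at $a\rho^i$.

Each summand of (5) and (8) is a homogeneous cubic in boundedly many consecutive coordinates. Apart from finitely many summands, the collection is invariant under a shift by one level. Hence there are integers $R$ and $i_1>\max(R,i_0)$ such that, for $g=G+e$, the vanishing of these derivatives takes the form

$$F(\mathbf x_{i-R},\dots,\mathbf x_{i+R})=\mathbf r_i(e)\qquad(i\ge i_1).\tag{19}$$

Here $F$ is a polynomial map independent of $i$, with $F(0)=0$. The entries of $\mathbf r_i(e)$ are $\rho^{-3i}$ times differences of $e$ between atoms of levels $i,i+1$ in one ladder.

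The linear part of the left-hand side is $P(S)$, where $S$ is the forward shift and $P$ is a square matrix polynomial. We claim that $\det P\not\equiv0$.

Apply Lemma 2 to $(\mu^0,G)$, changing only finitely many coordinates of large index, so that $\Delta_0=0$. It shows that the Hessian of $\Phi$ in the variables $\eta^{j/2}y_{\tau j}$ is bounded below by a positive multiple of the identity. For large indices this Hessian is a banded block Toeplitz matrix, so its symbol is positive definite on the unit circle. The symbol differs from $P$ only by a rescaling of the variable, a power of the variable, and invertible diagonal factors. This proves the claim.

Choose an integer $M\ge4$, and give sequences the norm $\sup_i\rho^{-(M-3)i}|\mathbf x_i|$. Then $S$ has norm $\rho^{M-3}$ and has a bounded right inverse. Write

$$\det P(S)=S^p\big(p_0+SQ(S)\big),\qquad p_0\ne0.$$

For large $M$ the last factor is invertible. The adjugate formula then gives a bounded right inverse of $P(S)$.

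Let $\mathcal E$ be the space of $C^M$ functions on $A$ whose derivatives of orders $1,\dots,M-1$ vanish at all $c_\tau$. The map $e\mapsto(\mathbf r_i(e))$ is bounded from $\mathcal E$ into our sequence space. Compose the left-hand side of (19) with the right inverse and apply the inverse function theorem. For small $e$ we get a solution of (19) which is a continuous function of $(\mathbf r_i(e))$ and vanishes with it.

Denote the corresponding measure by $\mu^*(e)$. For this measure, $nU+g$ is constant on the atoms of level at least $i_1$ of each ladder, with the same value as at $c_\tau$.

Only finitely many conditions in (9) and (10) remain: the values at the $c_\tau$ and at the other atoms, and the slopes at the untied atoms. Divide each remaining equation (10) by $w_x$, and collect all residuals in a vector $\mathcal R(e)$. It is continuous in $e$, and $\mathcal R(0)=0$.

For each of these conditions choose $b_l\in\mathcal E$ which changes that value or slope by one and leaves the others unchanged. We can take $b_l$ constant on the atoms of level at least $i_1$ of each ladder, with derivative zero at all tied atoms. Then $b_l$ changes neither $\mu^*(e)$ nor the $\pi_z$. So

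$$\mathcal R\Big(\sum_lt_lb_l\Big)=t$$

on a small closed ball of vectors $t$.

By Weierstrass approximation in $C^M$ and Hermite interpolation, there are polynomials $\tilde b_l\in\mathcal E$ arbitrarily close to $b_l$. Likewise there is an arbitrarily small $e_0\in\mathcal E$ such that $G+H+e_0$ is a polynomial.

The map $t\mapsto\mathcal R(e_0+\sum t_l\tilde b_l)$ is then uniformly close to the identity on the ball. By Brouwer's theorem it has a zero. For the corresponding $e$, fix $g=G+e$ and $\mu^*=\mu^*(e)$. Lemma 2 applies to this pair, and $g+H$ is a polynomial.

*Step 6. Prescribing the moments.* Let $\mu$ have the same moments of orders $0,\dots,k$ as $\mu^*$, where $k\ge\deg(g+H)$. By (13) and the choice of $H$,

$$\Phi(\mu)-\Phi(\mu^*)\ \ge\ c\Delta-C'\sum_lD_l^2.\tag{20}$$

Here the $D_l$ are the finitely many mass deviations occurring in $\Delta_0$.

Each $D_l$ equals $\int\chi_l\,d(\hat\mu-\mu^*)$ for a smooth $\chi_l$ that is locally constant near $\operatorname{supp}\mu^*$. The difference $\chi_l(x)-\chi_l(\hat x)$ vanishes outside finitely many cells, and is at most $C'(x-\hat x)^2$ in modulus. Thus $|\int\chi_l\,d(\mu-\hat\mu)|\le C'\Delta$.

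Also, (15) and $\sum_i\rho^{2i}\theta^{-i}<\infty$ give

$$\Big|\int f\,d(\mu-\mu^*)\Big|\le C'\|f\|_{C^1}\Big(\sqrt\Delta+\sum_i\rho^i\theta^i\delta_i\Big)\le C'\|f\|_{C^1}\sqrt\Delta.$$

Apply this to $\chi_l$ minus an approximating polynomial of degree at most $k$. We obtain

$$|D_l|\le\varepsilon_k\sqrt\Delta+C'\Delta,\qquad\text{where }\varepsilon_k\to0.$$

As $k\to\infty$, any measures with the prescribed moments converge weakly to $\mu^*$. The cell boundaries carry no $\mu^*$-mass, so $\Delta\to0$ uniformly over these measures, by dominated convergence. Hence for large $k$, (20) yields

$$\Phi(\mu)-\Phi(\mu^*)\ \ge\ \tfrac c2\,\Delta,$$

which is positive unless $\mu=\mu^*$. Normalizing the total mass and scaling $A$ to $[-1,1]$ completes the proof of Theorem 1. ∎

## REFERENCES

BELLEC, P. C. AND FRITZ, T. (2024). On maximizing the probability of a linear inequality between iid random variables. arXiv:2412.15179.

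HOEFFDING, W. (1955). The extrema of the expected value of a function of independent random variables. *Ann. Math. Statist.* **26** 268–275.

HOEFFDING, W. AND SHRIKHANDE, S. S. (1955). Bounds for the distribution function of a sum of independent, identically distributed random variables. *Ann. Math. Statist.* **26** 439–449.

ŁUCZAK, T., MIECZKOWSKA, K. AND ŠILEIKIS, M. (2017). On maximal tail probability of sums of nonnegative, independent and identically distributed random variables. *Statist. Probab. Lett.* **129** 12–16.

MATTNER, L. (1993). Extremal problems for probability distributions: a general method and some examples. In *Stochastic Inequalities*, IMS Lecture Notes – Monograph Series **22** 274–283.

MEESTER, L. E. (2008). Extremal distributions for tail probabilities of sums of iid random variables on [0,1]. arXiv:0808.1669.

PLACKETT, R. L. (1947). Limits of the ratio of mean range to standard deviation. *Biometrika* **34** 120–122.
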